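# Projected Accelerated Natural Gradient Flows Minimize over the Convex Hull of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated natural gradient framework of Li, Zhu, Xie and Wen designs a flow with momentum in the state space and then projects its velocity onto a parametric model. We ask what the two stages minimize together when the model is curved. Suppose that the model is a compact submanifold of a sphere and that the momentum receives random perturbations, which may be as small as $e^{-o(t)}$. We prove that the time average of the trajectory minimizes every convex quadratic loss over the *convex hull* of the model if and only if the model has Banchoff's two-piece property. On R-spaces, which include spheres and Stiefel, Grassmann and flag manifolds, polynomially small perturbations give the rate $\mathcal O(t^{-2}\log^2t)$ for almost all data. When the relaxation has a gap, the exponent $2$ cannot be improved and the trajectory never converges, while its average does better than every point of the model.

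***Keywords—*** Natural gradient, Accelerated flow, Convex relaxation, Two-piece property, Herding

## 1 Introduction

Consider the problem
$$\min_\theta L(\rho_\theta),\tag{1}$$
where $\rho_\theta\in\mathbb R^n$ lists the values of a parametrized function at $n$ fixed sample points. Assume that these states form a submanifold $\mathcal N\subset\mathbb R^n$, called the *model*. Li, Zhu, Xie and Wen [15] approach (1) in two stages. The first is an accelerated Riemannian gradient (ARG) flow in the state space. The second fits its velocity by least squares with a velocity that the model can realize.

Their $\mathcal O(t^{-2})$ theorem concerns the first stage. The second stage is exact when the Jacobian of $\theta\mapsto\rho_\theta$ has full row rank, as assumed in [15, Section 3.2]. With more samples than parameters it is a proper projection, and a question arises: **what does the projected flow minimize?**

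We show that, for a class of models which we characterize, it solves the convex relaxation
$$L^*=\min_{z\in\mathcal K}L(z),\qquad \mathcal K=\operatorname{conv}\mathcal N,\tag{2}$$
although it never leaves $\mathcal N$ and uses only tangent projections.

### 1.1 Literature Review

Continuous models of acceleration are developed in [19], with Hessian-driven damping in [2], and on spaces of densities in [21, 15]. An interpretation through weighted averages appears in [13]. Momentum methods for nonlinear model classes are proposed in [16], and for low-rank models in [18]. These last methods aim at stationary points of (1).

Averages of points of $\mathcal N$ also arise in herding [22], which is a conditional gradient method for (2) [3]. Each step of that method maximizes a linear function globally over $\mathcal N$. The projected flow has no such oracle. Topological conditions for convex relaxations on manifolds to be exact, with Riemannian algorithms for that case, are given in [7]. We do not assume exactness.

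The closest dynamical results concern self-repelling diffusions. Benaïm and Gauthier [5] study an undamped version of our system with Brownian noise of fixed size. Their features are Laplace eigenfunctions, which makes the invariant measure explicit. Holbach and Raimond [10] allow general centered features, with an interaction strength growing at most logarithmically. In both works the occupation measure becomes uniform. Here the interaction strength grows linearly, the noise vanishes, and the target is arbitrary.

Our proofs use three known devices: the comparison of two perturbed trajectories from [11], the Rayleigh quotient argument of Agmon and Nirenberg [1], and the moving frames of [12, 17].

### 1.2 Our Contributions

- Among compact models contained in a sphere, we characterize those on which the perturbed flow solves (2) for every convex quadratic loss. They are exactly the models with the two-piece property (Theorem 1).
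- On R-spaces, we show that the accelerated rate survives projection, up to logarithms, for almost all data. It holds for the time average and for the relaxed problem (Theorem 2).
- We show that the perturbations do not cause the failure to converge. Without them, almost every convergent trajectory on a model with the two-piece property ends at a solution of (2) (Theorem 3).

### 1.3 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\operatorname{ri}$ for relative interior. The model $\mathcal N$ is a smooth connected embedded submanifold of positive dimension, without boundary. The orthogonal projection onto $T_x\mathcal N$ is $P_x$. Constants $C$ may change between lines. They may depend on the model, loss, flow parameters and initial state, but not on time or on the random perturbations.

### 1.4 Organization

Section 2 derives the projected flow. Section 3 states the results and applies them to specific models. Section 4 contains the proofs.

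## 2 A Continuous-time Model for the Two-stage Scheme

### 2.1 Background on Height Functions

The height function $h_u=\langle u,\cdot\rangle$ on $\mathcal N$ has gradient $P_xu$. Its Riemannian Hessian $W_x(u)$ is the shape operator. It is linear in $u$, depends only on the normal part of $u$, and satisfies $dP_x(v)\nu=W_x(\nu)v$ for tangent $v$ and normal $\nu$. Put
$$\lambda(x,u)=\max\{0,\lambda_{\max}(W_x(u))\}.$$

We call $\mathcal N$ *normalized* if it is compact and lies in a sphere. If $o$ is the center of that sphere, then $x-o$ is normal at $x$ and $W_x(x-o)=-I$. The model has the *two-piece property* (TPP) [4] if its intersection with every closed half-space is connected or empty.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra, and equip $\mathfrak p$ with the Killing form. Let $\mathcal U$ be the group generated by the maps $e^{\operatorname{ad}Z}|_{\mathfrak p}$, $Z\in\mathfrak k$. An *R-space* is an orbit of $\mathcal U$, placed in $\mathbb R^n$ by a similarity. Examples are spheres, $SO(q)$, Stiefel manifolds of $j$-frames in $\mathbb R^q$ with $j<q$, symmetric or Hermitian matrices with a prescribed spectrum, and products of these. R-spaces are normalized, and we use two classical facts about them.

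- **(F1)** They are tight, and hence have the TPP [20, 6].
- **(F2)** All their height functions are Morse–Bott [9, Section 1]. In particular, for each $u$ there is $\mu>0$ with $h_u-\min h_u\ge\mu d^2$ on $\mathcal N$, where $d$ is the geodesic distance to the set of minimizers.

### 2.2 The Projected ARG Flow

Fix $\alpha>1$, $\beta\ge0$, $\gamma>0$ and $t_0\ge1$. For the $L^2$ metric and damping $\alpha/t$, the scheme of [15, Sections 3.1–3.2] discretizes
$$\dot\theta=O^\dagger\big(\Psi-\beta\nabla L(\rho_\theta)\big),\qquad \dot\Psi=-\frac\alpha t\Psi-\Big(\gamma-\frac{\alpha\beta}t\Big)\nabla L(\rho_\theta),\tag{3}$$
where $O$ is the Jacobian of $\theta\mapsto\rho_\theta$. For a regular parametrization, $OO^\dagger=P_\rho$. Setting $\Phi=\Psi-\beta\nabla L(\rho)$ gives the *projected flow*
$$\dot\rho_t=P_{\rho_t}\Phi_t,\qquad \dot\Phi_t=-\frac\alpha t\Phi_t-\beta\nabla^2L(\rho_t)\dot\rho_t-\gamma\nabla L(\rho_t).\tag{4}$$

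A trajectory that starts at rest at a critical point stays there. To treat every initial state, we define the *perturbed flow*. It follows (4), except that at each integer $k>t_0$,
$$\Phi_k=\Phi_{k-}+e^{-\ell_k}\xi_k.\tag{5}$$
The $\xi_k$ are independent and uniform in the unit ball of $\mathbb R^n$, and $\ell$ is any nondecreasing function with
$$\log t\le\ell_t=o(t).$$
For instance, the perturbations may have size $k^{-100}$ or $e^{-\sqrt k}$.

Except in Theorem 3, the loss is a convex quadratic, written up to a constant as
$$L(z)=\tfrac12|Az-y|^2-\langle b,z\rangle .$$
Define
$$M_t=\int_{t_0}^ts^\alpha ds,\qquad \bar\rho_t=\frac1{M_t}\int_{t_0}^ts^\alpha\rho_s\,ds\in\mathcal K,\qquad m_t=\frac{\gamma M_t}{t^\alpha}\sim\frac{\gamma t}{\alpha+1}.$$

**Proposition 1.** *If $\mathcal N$ is compact, the perturbed flow exists for all time and*
$$\Phi_t=-m_t\nabla L(\bar\rho_t)+(t_0/t)^\alpha\Phi_{t_0}+e_t,\tag{6}$$
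*where $|e_t|$ is bounded uniformly in time, the perturbations and the initial state.*

The proof is in Section 4.1. By (6), the state is driven by the gradient at the *average*, with a strength that grows linearly in time.

**Remark 1.** Algorithm 1 of [15] further replaces $O_k^\top\Psi_{k-1}$ by $O_{k-1}^\top\Psi_{k-1}$, and Algorithm 2 there rebuilds the momentum from the previous direction. Both steps discard its normal part. Our results concern the scheme (3), not these variants or the experiments performed with them.

## 3 Main Results and Specific Models

### 3.1 Convergence to the Convex Relaxation

**Theorem 1.** *For a normalized model, the following are equivalent.*

1. *$\mathcal N$ has the two-piece property.*
2. *For every convex quadratic $L$ and every initial state, the perturbed flow satisfies $L(\bar\rho_t)\to L^*$ almost surely.*

*If these hold and $\min_{\mathcal N}L>L^*$, then almost surely $\rho_t$ does not converge and*
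$$\limsup_{t\to\infty}t^2\big(L(\bar\rho_t)-L^*\big)>0.\tag{7}$$

We call (2) *strictly complementary* if some solution $z^*$ lies in $\operatorname{ri}F$, where
$$F=\operatorname*{argmin}_{z\in\mathcal K}\langle\nabla L(z^*),z\rangle .$$

**Theorem 2.** *Let $\mathcal N$ be an R-space and $L$ a convex quadratic. From every initial state, the perturbed flow almost surely satisfies $L(\bar\rho_t)-L^*=\mathcal O(\ell_t/t)$. If (2) is strictly complementary, then almost surely*
$$L(\bar\rho_t)-L^*=\mathcal O(\ell_t^2/t^2).$$
*For fixed $A$ and $b$, strict complementarity holds for Lebesgue-almost every $y$.*

**Theorem 3.** *Let $\mathcal N$ be any model and $L$ any smooth loss. For almost every initial state of the unperturbed flow (4), if $\rho_t$ converges to a point $x\in\mathcal N$ as $t\to\infty$, then*
$$P_x\nabla L(x)=0,\qquad W_x(\nabla L(x))\succeq0.\tag{8}$$
*If $\mathcal N$ is normalized with the TPP and $L$ is convex, then (8) implies that $x$ solves (2).*

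### 3.2 Examples

**Example 1 (Pure states).** Let $\mathcal N=\{vv^*:|v|=1\}$, so that $\mathcal K$ is the set of density matrices. Take $L(z)=\frac12|z-Y|^2$ for a positive definite density matrix $Y$. Problem (1) asks for a leading eigenvector of $Y$. The flow instead recovers the whole matrix, with $|\bar\rho_t-Y|=\mathcal O(\ell_t/t)$. Since $L$ agrees on $\mathcal N$ with an affine function, the weighted average of $L(\rho_t)-\min_{\mathcal N}L$ tends to $\lambda_{\max}(Y)-\operatorname{tr}Y^2$.

**Example 2 (Phase retrieval).** On the same model, let $(Az)_i=a_i^*za_i$, $b=0$ and $y=Az^*$ with $z^*\in\mathcal N$. Suppose that $z^*$ is the only density matrix consistent with the data. Then $\bar\rho_t\to z^*$ almost surely from every initial state, whatever local minima (1) may have.

**Example 3 (Low-rank approximation).** Let $\mathcal N$ consist of the matrices of rank $r$, and let $L(X)=\frac12|X-Y|^2$ with $\operatorname{rank}Y>r$. At a critical point $X$, take a singular triple $(\sigma,u,v)$ of $X$ with $\sigma>0$, and leading singular vectors $u',v'$ of $Y-X$. The curves
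$$X+\sigma\big[(u+su')(v\pm sv')^\top-uv^\top\big]$$
lie in $\mathcal N$ for small $s$ and have accelerations $\pm2\sigma u'v'^\top$. Hence $W_X(\nabla L(X))$ is indefinite. By Theorem 3, almost no unperturbed trajectory converges to the truncated singular value decomposition, or to any other point of $\mathcal N$.

## 4 Theoretical Analysis

The main step is to show that $\rho_t$ nearly maximizes the moving height function $h_{\Phi_t}$. The difficulty is that $\Phi_t$ depends on the trajectory, and that this function may have arbitrarily degenerate saddles.

### 4.1 Proof of Proposition 1

Between perturbations, (4) gives
$$\frac d{dt}\Big[t^\alpha\big(\Phi_t+\beta\nabla L(\rho_t)\big)\Big]=-(\gamma t^\alpha-\alpha\beta t^{\alpha-1})\nabla L(\rho_t).\tag{9}$$
Integrate and divide by $t^\alpha$. Since $\nabla L$ is affine, the term containing $\gamma$ becomes $-m_t\nabla L(\bar\rho_t)$. The terms containing $\beta$ are bounded by compactness. The jumps contribute at most $t^{-\alpha}\sum_{k\le t}k^{\alpha-1}\le1$. This proves (6). In particular $|\Phi_t|\le Ct$, so the solution is global. ∎

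### 4.2 Two Geometric Lemmas

**Lemma 1.** *Let $\mathcal N$ be normalized with the TPP, and let $D$ be its Euclidean diameter. For $x,z\in\mathcal N$ and $u\in\mathbb R^n$,*
$$\langle u,z-x\rangle\le D|P_xu|+\tfrac12D^2\lambda(x,u).$$

*Proof.* Let $\nu=u-P_xu$, take $c>\lambda(x,u)$, and put $u'=\nu+c(x-o)$. Then $u'$ is normal at $x$ and $W_x(u')\prec0$. Thus $x$ is isolated in $\mathcal N\cap\{h_{u'}\ge h_{u'}(x)\}$. This set is connected, so it equals $\{x\}$. Therefore
$$\langle\nu,z-x\rangle\le c\langle x-o,x-z\rangle=\tfrac c2|x-z|^2.$$
Let $c\downarrow\lambda(x,u)$ and add the tangential part. ∎

**Lemma 2.** *There are skew-symmetric matrices $\Gamma_x(v)$, smooth in $x\in\mathcal N$ and linear in $v\in T_x\mathcal N$, with the following properties.*

(a) *$\Gamma_x(v)\nu=-W_x(\nu)v$ for every normal $\nu$.*

(b) *Along a curve $\rho_t$ starting at $x$, the solution of $\dot g=\Gamma_\rho(\dot\rho)g$ starting at $I$ is orthogonal and maps $T_x\mathcal N$ onto $T_{\rho_t}\mathcal N$.*

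(c) *On an R-space, also $g_t^\top\Gamma_{\rho_t}(g_tv)g_t=\Gamma_x(v)$.*

*Proof.* For (a) and (b), it suffices that $[\Gamma_x(v),P_x]=dP_x(v)$ and that $\Gamma_x(v)$ maps normal vectors to tangent vectors. Applying the commutator identity to $\nu$ then gives (a). The same identity makes $g^\top P_\rho g$ constant, which gives (b). Kato's choice $\Gamma_x(v)=[dP_x(v),P_x]$ has both properties.

On an R-space we choose differently. We work in $\mathfrak p$ and extend $\Gamma$ by zero on its complement. The map $\operatorname{ad}x$ is self-adjoint for the Cartan inner product and exchanges $\mathfrak k$ and $\mathfrak p$. It therefore maps $[x,\mathfrak p]$ bijectively onto $T_x\mathcal N=[x,\mathfrak k]$, and the normal vectors are those commuting with $x$. Let $\Gamma_x(v)=\operatorname{ad}Z$, where $Z=[x,q]$ is the unique element of $[x,\mathfrak p]$ with $[Z,x]=v$.

The commutator identity holds because $e^{s\operatorname{ad}Z}$ preserves $\mathcal N$. For normal $\nu$, the Jacobi identity gives $[Z,\nu]=[x,[q,\nu]]\in T_x\mathcal N$. Finally, $g_t\in\mathcal U$, and $g_tx=\rho_t$ because both solve the same linear equation. The construction is $\mathcal U$-equivariant, which gives smoothness and (c). ∎

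### 4.3 Analysis of the Linear Optimality Gap

Let $\mathcal N$ be compact and define
$$G_t=\max_{z\in\mathcal K}\langle\Phi_t,z-\rho_t\rangle\ge0 .$$
The maximum is attained on $\mathcal N$. Between perturbations $G$ is locally Lipschitz, and almost everywhere
$$\big|\dot G_t+|\dot\rho_t|^2\big|\le D|\dot\Phi_t|\le C(1+|\dot\rho_t|).$$
Each jump of $G$ has size at most $D$. Hence there is a constant $C_1$ such that, for $k\le t<k+1$,
$$-C_1-\frac32\int_k^t|\dot\rho|^2\le G_t-G_{k-}\le C_1-\frac12\int_k^t|\dot\rho|^2.\tag{10}$$
Given the state at time $k-$, call a value of $\xi_k$ *slow* if the resulting solution has $\int_k^{k+1}|\dot\rho|^2\le2C_1+2$. By (10),
$$\xi_k\text{ not slow}\quad\Longrightarrow\quad G_{(k+1)-}\le G_{k-}-1.\tag{11}$$

**Lemma 3.** *If $\mathcal N$ is normalized with the TPP, then $G_t=o(t)$ almost surely. On an R-space, almost surely $G_t\le C\ell_t$ for all large $t$.*

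*Proof.* Set $\iota=0$ for an R-space and $\iota=1$ otherwise. Fix $\tau\in(0,1)$. Only constants written $C_\tau$ may depend on $\tau$. Fix $k$, condition on the past, and put
$$x=\rho_k,\quad T=T_x\mathcal N,\quad \lambda=\lambda(x,\Phi_{k-}),\quad J=[k,k+\tau],\quad E=1+\iota k\sqrt\tau .$$

*Step 1: a moving frame.* Take $g_t$ from Lemma 2 with $g_k=I$. Write
$$X=(\rho,g),\qquad \chi=g^\top\Phi=a+\nu,\quad a\in T,\ \nu\in T^\perp,\qquad \hat\Gamma_X(v)=g^\top\Gamma_\rho(gv)g .$$
Then $\dot\rho=ga$ and $|\chi|\le Ck$. On $J$, the flow becomes
$$\dot\chi=-\hat\Gamma_X(a)\chi-\frac\alpha t\chi-\beta g^\top A^\top Ag\,a-\gamma g^\top\nabla L(\rho),\qquad \dot X=\big(ga,\ \Gamma_\rho(ga)g\big).\tag{12}$$
The coefficients extend smoothly to the compact manifold $\mathcal N\times O(n)$, so they are bounded and Lipschitz in $X$. When $\iota=0$, Lemma 2(c) gives $\hat\Gamma_X=\Gamma_x$ along every solution.

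By Lemma 2(a), the operator
$$S_tv=-\hat\Gamma_{X_t}(v)\nu_t=g_t^\top W_{\rho_t}(\Phi_t)g_tv$$
maps $T$ to $T$ and is symmetric. In particular, $\hat\Gamma_X(a)\nu$ does not contribute to $\dot\nu$, so $|\dot\nu|\le C(1+|a|^2)$. Consequently
$$\|\dot S_t\|\le C\big(1+|a|^2+\iota k|a|\big).$$
For a slow value, $\int_J|a|^2\le C$ and $\int_J|a|\le C\sqrt\tau$. Thus
$$\int_J\|\dot S_t\|\,dt\le CE,\qquad \|S_k-W_x(\Phi_{k-})\|\le C.\tag{13}$$

*Step 2: a large gap forces an unstable direction.* Suppose that a slow value exists. Along its solution, $|\dot\rho_t|\le C\tau^{-1/2}$ at some $t\in J$. At that time, (13) gives $\lambda(\rho_t,\Phi_t)\le\lambda+CE$. Lemma 1 and the lower bound in (10) yield
$$G_{k-}\le C\big(\lambda+E+\tau^{-1/2}\big).\tag{14}$$

*Step 3: the slow values form a thin set.* Suppose that $\lambda>0$, and let $v_0\in T$ be a unit eigenvector of $W_x(\Phi_{k-})$ for $\lambda$. Let $\xi\ne\xi'$ be slow values with $\xi-\xi'$ parallel to $v_0$. Mark the second solution by primes, and define
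$$\omega=\big(1+\iota k/\sqrt\tau\big)^{1/2},\qquad \delta=\big(\chi-\chi',\ \omega(X-X')\big),\qquad r=1+|a|+|a'|.$$
Extend $S_t$ by zero to $T^\perp$ and to the second component of $\delta$. We have
$$\hat\Gamma_X(a)\chi-\hat\Gamma_{X'}(a')\chi'=-S_t(a-a')+\hat\Gamma_X(a-a')a+\hat\Gamma_X(a')(\chi-\chi')+(\hat\Gamma_X-\hat\Gamma_{X'})(a')\chi'.$$
The two middle terms are bounded by $Cr|\chi-\chi'|$, and the last by $C\iota kr|X-X'|$. The other terms in the equation for $\chi$ differ by at most $Cr|\delta|$. Also $\omega|\dot X-\dot X'|\le C(\omega+r)|\delta|$. Therefore
$$\dot\delta=S_t\delta+f,\qquad |f|\le\kappa|\delta|,\qquad \kappa=C\big(r+\omega+\iota kr/\omega\big).$$
Both values are slow, so $\int_Jr^2\le C$. The choice of $\omega$ then gives $\int_J\kappa^2\le CE$.

By uniqueness for (12), $\delta$ never vanishes. Put $\hat\delta=\delta/|\delta|$, $\Lambda=\langle S\hat\delta,\hat\delta\rangle$ and $q=(S-\Lambda)\hat\delta$. Differentiation gives
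$$\dot\Lambda=\langle\dot S\hat\delta,\hat\delta\rangle+2|q|^2+\frac{2\langle q,f\rangle}{|\delta|}\ge-\|\dot S\|-\frac{\kappa^2}2 .$$
Since $\hat\delta_k=\pm(v_0,0)$, (13) implies $\Lambda\ge\lambda-CE$ on $J$. Moreover,
$$\frac d{dt}\log|\delta|\ge\Lambda-\kappa,\qquad \int_J\kappa\le\sqrt{C\tau E}\le1+C\tau E.$$
Now $|\delta_k|=e^{-\ell_k}|\xi-\xi'|$, while $|\delta_{k+\tau}|\le C_\tau k$. We conclude that
$$|\xi-\xi'|\le C_\tau k\exp\big(\ell_k-\tau(\lambda-CE)\big).\tag{15}$$

*Step 4: conclusion.* By (14), we can choose the constants in
$$\Theta_k=C\iota\sqrt\tau\,k+C_\tau\ell_k$$
so that the following holds: if $G_{k-}\ge\Theta_k$ and a slow value exists, then $\tau(\lambda-CE)\ge4\ell_k$ in (15). Since $\ell_k\ge\log k$, the closed set of slow values then meets every line parallel to $v_0$ in a set of diameter at most $C_\tau k^{-2}$. Fubini's theorem gives
$$\mathbb P\big(G_{k-}\ge\Theta_k\text{ and }\xi_k\text{ is slow}\big)\le C_\tau k^{-2}.$$

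By Borel–Cantelli, (10) and (11), almost surely for all large $k$,
$$G_{(k+1)-}\le\begin{cases}G_{k-}-1,&G_{k-}\ge\Theta_k,\\ \Theta_k+C_1,&G_{k-}<\Theta_k.\end{cases}$$
The first case cannot persist, because $G\ge0$. As $\Theta_k$ is nondecreasing, induction gives $G_{k-}\le\Theta_k+C_1$ for all large $k$. Hence eventually
$$G_t\le C\iota\sqrt\tau\,t+C_\tau\ell_t .$$
For $\iota=0$, take $\tau=1/2$. For $\iota=1$, let $\tau\to0$ along a sequence and use $\ell_t=o(t)$. ∎

### 4.4 Proof of Theorem 1

*Sufficiency.* Let $z^*$ solve (2), and put $\Delta_t=L(\bar\rho_t)-L^*\ge0$. We have $M_t\dot{\bar\rho}_t=t^\alpha(\rho_t-\bar\rho_t)$. Convexity and (6) give
$$\frac d{dt}(M_t\Delta_t)\le t^\alpha\langle\nabla L(\bar\rho_t),\rho_t-z^*\rangle\le\frac{t^\alpha(G_t+C)}{m_t}.\tag{16}$$
By Lemma 3, the right side is $o(t^\alpha)$. Integrating from $t_0+1$ yields $\Delta_t\to0$.

*Necessity.* Suppose that $\mathcal N\cap\{h_u\ge c\}$ is a disjoint union of nonempty compact sets $N_1,N_2$, where $N_2$ contains a global maximizer $x_2$ of $h_u$. Choose a relatively open set $U\supset N_1$ whose closure misses $N_2$. Then $h_u<c$ on $\partial U$.

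For small $\epsilon>0$, put $u'=u+\epsilon(x_2-o)$. The only global maximizer of $h_{u'}$ is $x_2$, while its maximum over $\overline U$ is attained at some $x\in U$. For small $\epsilon'>0$, the vector $u''=u'+\epsilon'(x-o)$ makes $x$ a nondegenerate local maximizer that is not global. Take a small closed geodesic ball $B$ about $x$ such that $\max_Bh_{u''}<\max_{\mathcal N}h_{u''}$ and $Pu''$ points strictly inward on $\partial B$.

Let $L=-h_{u''}$, $\rho_{t_0}=x$ and $\Phi_{t_0}=Ru''$. By (6),
$$\Phi_t=\big(m_t+R(t_0/t)^\alpha\big)u''+e_t .$$
The infimum over $t$ of the coefficient tends to infinity with $R$, whereas the bound on $e_t$ does not depend on $R$. For large $R$, the field $P\Phi_t$ therefore points inward on $\partial B$ at all times. Thus $\rho_t\in B$ for all $t$, and linearity gives $L(\bar\rho_t)\ge\min_BL>L^*$.

*The case of a gap.* Assume the TPP, and translate so that $z^*=0$. Put $\phi(z)=\langle\nabla L(0),z\rangle$, which is nonnegative on $\mathcal K$, and $w_t=m_tA\bar\rho_t$. Then
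$$L(z)-L^*=\phi(z)+\tfrac12|Az|^2,\qquad \Delta_t=\phi(\bar\rho_t)+\frac{|w_t|^2}{2m_t^2},\tag{17}$$
$$\dot w_t=-\frac\alpha tw_t+\gamma A\rho_t,\qquad \Phi_t=-m_t\nabla\phi-A^\top w_t+\mathcal O(1).\tag{18}$$
Since $\Delta_t\to0$, we have $w_t=o(t)$. Testing the definition of $G_t$ with $z=0$ gives $m_t\phi(\rho_t)\le G_t+C(1+|w_t|)$. Hence
$$\phi(\rho_t)\to0.\tag{19}$$

Now suppose that $\min_{\mathcal N}L>L^*$. A limit of $\rho_t$ would also be the limit of $\bar\rho_t$, and so would solve (2). Thus no limit exists.

By (17) and (19), eventually $|A\rho_t|\ge c$ for some $c>0$. By (11), infinitely many $\xi_k$ are slow. For these $k$, we have $|\rho_t-\rho_k|\le C\sqrt\tau$ on $[k,k+\tau]$. For a fixed small $\tau$, (18) gives
$$\big|(k+\tau)^\alpha w_{k+\tau}-k^\alpha w_k\big|=\gamma\Big|\int_k^{k+\tau}s^\alpha A\rho_s\,ds\Big|\ge\tfrac12\gamma c\tau k^\alpha .$$
Therefore $\limsup|w_t|>0$, and (17) gives (7). ∎

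### 4.5 Proof of Theorem 2

By (F1), Lemma 3 and (16), $\Delta_t=\mathcal O(\ell_t/t)$. This is the first claim.

Assume strict complementarity and use (17)–(19), with $z^*=0\in\operatorname{ri}F$. The estimates below hold almost surely for large $t$, and the differential inequalities hold almost everywhere. The first claim gives
$$|w_t|^2\le Ct\ell_t.\tag{20}$$
Let $d$ be the geodesic distance from $\rho_t$ to $\mathcal N\cap F$. By (F2) and (19), $\phi(\rho_t)\ge\mu d^2$ and $d\to0$.

Split $w=w_1+w_2$, where $w_1\in\operatorname{span}(AF)$ and $w_2\perp AF$. The linear function
$$H(z)=m_t\phi(z)+\langle w_2,Az\rangle$$
vanishes on $F$, and
$$\Phi_t=-\nabla H-A^\top w_1+\mathcal O(1).\tag{21}$$

*Step 1: directions along the face.* Since $0\in\operatorname{ri}(AF)$, there is a fixed $c>0$ such that some $z\in F$ satisfies $\langle w_1,Az\rangle=-c|w_1|$. Testing $G_t$ with this point gives
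$$H(\rho_t)+\langle w_1,A\rho_t\rangle+c|w_1|\le C\ell_t .$$
By (20),
$$H(\rho_t)\ge m_t\mu d^2-\|A\|\,|w_2|\,d\ge-C|w_2|^2/m_t\ge-C\ell_t .$$
Together with (18), these inequalities yield
$$\frac d{dt}\frac{|w_1|^2}2\le-\gamma c|w_1|+C\ell_t .$$
Since $\ell_t$ is nondecreasing and tends to infinity, eventually $|w_1|\le C\ell_t$.

*Step 2: directions transverse to the face.* Let $\zeta:[0,d]\to\mathcal N$ be a shortest unit-speed geodesic from $\mathcal N\cap F$ to $\rho_t$. The function $\phi\circ\zeta$ vanishes to first order at $0$ and is at least $\mu s^2$. Its third derivative is uniformly bounded. Since $d\to0$, we get $(\phi\circ\zeta)''\ge\mu$ on $[0,d]$.

As $w_t=o(t)$, it follows that $(H\circ\zeta)''\ge m_t\mu/2$. Since $H(\zeta(0))=0$,
$$d\,(H\circ\zeta)'(d)\ge H(\rho_t)+\tfrac14m_t\mu d^2 .$$
The first variation of distance, (21) and Step 1 give
$$\frac{d}{dt}\Big(\frac{d^2}2\Big)=d\,\langle\zeta'(d),\Phi_t\rangle\le-H(\rho_t)-\tfrac14m_t\mu d^2+C\ell_td\le-H(\rho_t)+\frac{C\ell_t^2}t .$$
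The resulting bound is trivial when $d=0$.

Consider the Lyapunov function $V=\frac12d^2+\frac1{2\gamma}|w_2|^2$. The terms $\langle w_2,A\rho_t\rangle$ cancel in its derivative, so
$$\dot V\le-\frac\alpha{\gamma t}|w_2|^2-m_t\phi(\rho_t)+\frac{C\ell_t^2}t\le-\frac{2\alpha}tV-\frac{m_t}2\phi(\rho_t)+\frac{C\ell_t^2}t .$$
The second inequality uses $m_t\mu/2\ge\alpha/t$. Multiply by $t^{\alpha-1}$ and integrate. Since $\alpha>1$,
$$t^{\alpha-1}V_t+\int_{t_0}^ts^\alpha\phi(\rho_s)\,ds=\mathcal O(\ell_t^2t^{\alpha-1}).$$
Thus $|w_2|=\mathcal O(\ell_t)$ and $\phi(\bar\rho_t)=\mathcal O(\ell_t^2/t^2)$. With Step 1, (17) proves the second claim.

*Step 3: genericity.* Consider the strongly convex function
$$\psi(p)=\tfrac12|p|^2+\max_{z\in\mathcal K}\langle A^\top p+b,z\rangle .$$
Its subdifferential is $p+AF_p$, where $F_p$ is the set of maximizers. Every $y$ belongs to some $\partial\psi(p)$. The union of the relative boundaries of all subdifferentials of a convex function is Lebesgue null [8, Theorem 3.3]. Since $\operatorname{ri}(AF_p)=A\operatorname{ri}F_p$, almost every $y$ equals $p+Az^*$ with $z^*\in\operatorname{ri}F_p$. Then $-\nabla L(z^*)=A^\top p+b$, so $z^*$ solves (2) and $F=F_p$. ∎

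### 4.6 Proof of Theorem 3

We use a nonautonomous form of the saddle-avoidance argument (compare [14]). Put $u_t=\Psi_t/t$. If $\rho_t\to x$, then (9) gives
$$u_t\to u_x:=-\frac{\gamma}{\alpha+1}\nabla L(x).$$
Hence $\dot\rho_t/t\to P_xu_x$, and convergence of $\rho_t$ forces $P_xu_x=0$.

Call such an $x$ *bad* if $W_x(u_x)$ has a positive eigenvalue. In a chart $\theta$ about a bad point, and in the time $s=t^2/2$, the flow reads
$$\frac{d\theta}{ds}=O^\dagger\Big(u-\frac\beta t\nabla L\Big),\qquad \frac{du}{ds}=-\frac1{t^2}\Big((\alpha+1)u+\Big(\gamma-\frac{\alpha\beta}t\Big)\nabla L\Big).$$
As $(\rho,u,t)\to(x,u_x,\infty)$, its Jacobian tends to a block triangular matrix $B$ whose eigenvalues are $0$ and those of $W_x(u_x)$.

Choose $c$ outside the spectrum of $B$ with $0<c<\lambda(x,u_x)$. Split the space as $E_+\oplus E_-$ according to the eigenvalues above and below $c$. In adapted Euclidean norms, the form $Q(\delta)=|\delta_+|^2-|\delta_-|^2$ satisfies
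$$DQ(\delta)B\delta\ge2cQ(\delta)+\epsilon|\delta|^2$$
for some $\epsilon>0$. Therefore there is a compact neighborhood $\mathcal V_x$ of $(x,u_x)$, convex in the chart, such that at large times the difference of any two solutions in $\mathcal V_x$ obeys $dQ/ds\ge2cQ$.

If both solutions remain in $\mathcal V_x$ after a large integer time $j$, their difference is bounded, so $Q\le0$ at time $j$. The closed set of states at time $j$ whose solutions remain in $\mathcal V_x$ thus meets each line parallel to a fixed nonzero vector of $E_+$ at most once. By Fubini's theorem it is null. Its preimage at time $t_0$ is also null, since flow maps are diffeomorphisms onto their images.

Countably many interiors of the sets $\mathcal V_x$ cover all pairs $(x,u_x)$ with $x$ bad. Taking the union over these sets and over $j$ proves (8).

Finally, under the TPP, (8) and Lemma 1 with $u=-\nabla L(x)$ give $\langle\nabla L(x),z-x\rangle\ge0$ for all $z\in\mathcal K$. For convex $L$, this says that $x$ solves (2). ∎

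## 5 Conclusion

Keeping the momentum in the state space and projecting only the velocity changes the problem being solved. On normalized models, the two-piece property characterizes when the slightly perturbed flow solves the convex relaxation of every convex quadratic loss. On R-spaces it generically does so at the accelerated rate, up to logarithms.

General neural network models should not be expected to have this property, and for them only condition (8) applies. We have not proved that the averages converge for almost every initial state when the perturbations are removed entirely.
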